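\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsfonts, amssymb, amsthm}
\usepackage{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathrm{E}}
\newcommand{\R}{\mathbb{R}}

\title{Unimodality of Sums of Convex Laws and\\ Modal SARIMA Forecasts with Heavy Tails}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The most probable value of a linear time series several steps ahead is determined by the mode of a weighted sum of independent innovations. For the Modal SARIMA model, this sum was known to be unimodal under Skew-Normal and Skewed Laplace innovations, which are log-concave, whereas the Skewed Student-$t$ case rested on numerical evidence.
We prove that every weighted sum of independent random variables is unimodal as soon as the reciprocal of each density is convex. No symmetry, moment or sign condition is needed, and the exponent $-1$ in this hypothesis cannot be lowered.
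For Skewed Student-$t$ innovations with any skewness and any degrees of freedom, it follows that the forecast density has exactly one mode at every horizon, including the infinite one. We also show that this mode is nondegenerate, which makes the convergence of the marginal-mode correction unconditional and yields its rate.
For integrated series we obtain a two-term expansion of the correction.
\end{abstract}

\section{Introduction}

A forecast of the most probable value is unambiguous when the predictive density has a single peak.
In the Modal SARIMA model of \citet{Galarza2026}, whose innovations follow the skewed (SKD) family of \citet{FS1998}, this is true by construction one step ahead.
At longer horizons the forecast error is a weighted sum of innovations, and its mode $\delta_h$ has to be added to the recursive forecast.
Unimodality, however, is not preserved by addition \citep{Chung1953}: the sum of two independent copies of a unimodal variable can have any number of modes \citep{Sato1993}.

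Proposition~6 of \citet{Galarza2026} shows that the forecast error is unimodal for the two log-concave members of the family, and that $\delta_h$ converges provided that the limiting mode is unique.
For the Skewed Student-$t$ member, which those authors recommend when the innovation law is uncertain, they checked unimodality numerically on a grid of parameters.
The classical results do not close this gap.
Sums are unimodal when the terms are symmetric and unimodal \citep{Wintner1938}, log-concave \citep{Ibragimov1956}, or self-decomposable \citep{Wolfe1971, Yamazato1978}, and a Skewed Student-$t$ law need not belong to any of these classes.
The convolution rules for power-concave functions \citep{Borell1975, Uhrin1984} require two exponents with a nonnegative sum, and hence do not apply to two heavy-tailed densities.

This paper settles the question through a general theorem, and makes three contributions.
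First, we prove that sums of independent variables are unimodal throughout Borell's class of convex laws, whose densities have a convex reciprocal, and that no larger class in the scale of power concavity has this property. To our knowledge, the result is new even for two terms.
Second, we show that the forecast density has a unique, nondegenerate mode, and thereby remove from Proposition~6 of \citet{Galarza2026} both the restriction to log-concave members and the proviso on the limit.
Third, we determine the long-horizon behaviour of $\delta_h$ for stationary and for integrated series.

Section~\ref{sec:prelim} fixes the notation and the assumptions.
Section~\ref{sec:sums} states the unimodality theorem and its sharpness.
Section~\ref{sec:forecasting} develops the consequences for forecasting, and Section~\ref{sec:conclusion} lists what remains open.
All proofs appear in Appendix~\ref{app:proofs}.

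\section{Convex Laws and the SKD Family}\label{sec:prelim}

A law on $\R$ is \emph{unimodal} if, for some $M$, its distribution function is convex on $(-\infty,M)$ and concave on $(M,\infty)$.

\begin{definition}[Convex law]\label{def:convex}
For $\tau<0$, a density $f$ is $\tau$-concave if $\{f>0\}$ is an interval on which $f^{\tau}$ is convex.
A law is convex if it is a point mass or has a $(-1)$-concave density.
\end{definition}

These are the one-dimensional convex, or hyperbolic, probability measures of \citet{Borell1975}.
The class of $\tau$-concave densities grows as $\tau$ decreases and always contains the log-concave densities.
Convex laws may be skewed and may lack a mean, as the Pareto laws show, and they remain convex under affine maps and under conditioning on an interval.

By a \emph{kernel} we mean a symmetric density $g$ that is nonincreasing on $[0,\infty)$.
The $\mathrm{SKD}(0,\sigma,\gamma;g)$ density, with scale $\sigma>0$ and skewness $\gamma>0$, can be written as
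\begin{equation}\label{eq:skd}
 f(y)=\frac{2}{\sigma_-+\sigma_+}
 \begin{cases} g(y/\sigma_+), & y\ge 0,\\ g(y/\sigma_-), & y<0,\end{cases}
 \qquad \sigma_\pm=\frac{\sigma\,(1+\gamma^{\pm2})}{2}.
\end{equation}
The normal, Student-$t$ and Laplace kernels give the \textbf{Skew-Normal} (SN), \textbf{Skewed Student-$t$} (St) and \textbf{Skewed Laplace} (SL) members.
The law~\eqref{eq:skd} is convex whenever $g$ is $(-1)$-concave.
For the finer results of Section~\ref{sec:forecasting} we use a strict form of this property:
\begin{enumerate}
 \item[(K)] $g$ is positive and continuous on $\R$ and twice continuously differentiable on $(0,\infty)$, with $(1/g)''>0$ there and $\int_0^\infty|g''|<\infty$.
\end{enumerate}
The normal and Laplace kernels clearly satisfy (K). So does the Student-$t$ kernel for every $\nu>0$, because
\[
 \frac{d^2}{du^2}\Big(1+\frac{u^2}{\nu}\Big)^{(\nu+1)/2}
 =\frac{\nu+1}{\nu}\,(1+u^2)\Big(1+\frac{u^2}{\nu}\Big)^{(\nu-3)/2}>0 .
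\]

The St member is never log-concave. For fixed $\gamma\ne1$ and all large $\nu$ it is not infinitely divisible either, and hence not self-decomposable.
Otherwise its limit, the SN law, would be a non-normal infinitely divisible law with Gaussian tails, contrary to Theorem~26.1 of \citet{Sato1999}.

\section{Unimodality of Weighted Sums}\label{sec:sums}

Our main result does not involve the time series model, and its terms need not be identically distributed.

\begin{proposition}[Sums of convex laws]\label{prop:main}
\leavevmode
\begin{enumerate}
 \item[(a)] If $X_1,\ldots,X_n$ are independent and have convex laws, then $\sum_{j=1}^n\psi_jX_j$ is unimodal for all real $\psi_1,\ldots,\psi_n$.
 \item[(b)] Every limit in distribution of such sums is unimodal. This covers convergent infinite series, and sums in which some of the terms are self-decomposable instead of convex.
\end{enumerate}
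\end{proposition}

The proof has two stages.
A failure of unimodality can be expressed by two strict inequalities that are linear in the law of each term. The localization method of \citet{LS1993}, in the form given by \citet{FG2004}, then allows us to replace the terms one at a time by truncated hyperbolas.
A reduction of this kind was used for convolutions of log-concave sequences by \citet{MM2024}.
In the second stage, the hyperbolas of each orientation are handled by a scaling identity, and the two orientations are combined by the device that \citet{Yamazato1978} introduced for self-decomposable laws.
Thus part~(b) contains Yamazato's theorem, but borrows from its proof.

The hypothesis cannot be weakened in the scale of Definition~\ref{def:convex}, even for a random walk with SKD innovations.

\begin{proposition}[Sharpness of the exponent]\label{prop:sharp}
Let $h\ge2$ and $\tau<-h/(h-1)$. There is a bounded $\tau$-concave kernel $g$, with compact support and a unique maximum, such that for all large $\gamma$ the sum of $h$ independent $\mathrm{SKD}(0,\sigma,\gamma;g)$ variables is not unimodal.
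Consequently, for $\tau<0$, all finite sums of independent variables with $\tau$-concave densities are unimodal if and only if $\tau\ge-1$.
\end{proposition}

This complements the theorem of \citet{Ibragimov1956}.
Log-concavity is the exact condition for a density to preserve the unimodality of an \emph{arbitrary} unimodal partner.
When the same condition is imposed on all the terms, the boundary moves from log-concavity to $\tau=-1$.

\section{Modal Forecasting}\label{sec:forecasting}

Let $\alpha(z)$ and $\beta(z)$ be the autoregressive and moving-average product polynomials of a Modal SARIMA$(p,d,q)\times(P,D,Q)_s$ model, with $\alpha(0)=\beta(0)=1$ and no zeros in $|z|\le1$.
The error of the recursive $h$-step forecast has the law of
\begin{equation}\label{eq:error}
 S_h=\sum_{j=0}^{h-1}\psi_j\,\epsilon_j,\qquad \psi_0=1,
\end{equation}
where the $\epsilon_j$ are independent with density~\eqref{eq:skd} \citep[Section~6]{Galarza2026}.
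The generating function $\psi(z)=\sum_j\psi_jz^j$ equals $\beta(z)/\alpha(z)$ for the differenced series, and
\begin{equation}\label{eq:integrated}
 \psi(z)=\frac{\beta(z)}{\alpha(z)\,(1-z)^d\,(1-z^s)^D}
\end{equation}
for the original one.
Unless stated otherwise, the results below hold for arbitrary real $\psi_1,\psi_2,\ldots$.
We write $f_h$ for the density of $S_h$, and allow $h=\infty$ when the series converges almost surely.
The mean, variance and third central moment of $\epsilon_0$, when they exist, are $m$, $\kappa_2$ and $\kappa_3$. Since $m=(\sigma_+-\sigma_-)\int|u|\,g(u)\,du$, the mean vanishes only for $\gamma=1$.

\begin{proposition}[Marginal-mode correction]\label{prop:delta}
Assume (K), which includes the SN and SL members and the St member with any $\nu>0$. Then:
\begin{enumerate}
 \item[(a)] For $1\le h\le\infty$ there is a point $\delta_h$ such that $f_h$ is strictly increasing to its left and strictly decreasing to its right.
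 If $\psi_j\neq0$ for some $1\le j<h$, then $f_h$ is twice continuously differentiable, $\delta_h$ is the only zero of $f_h'$, and $f_h''(\delta_h)<0$.
 \item[(b)] The correction vanishes if $h=1$ or $\gamma=1$.
 \item[(c)] If $\psi_1\le0$, then $\delta_2=0$. If $\psi_1>0$, then $\delta_2$ has the sign of $\gamma-1$.
 \item[(d)] If the series $S_\infty$ converges almost surely, then $\delta_h\to\delta_\infty$.
\end{enumerate}
\end{proposition}

The four parts correspond to those of Proposition~6 of \citet{Galarza2026}. Part~(b) and the cancellation behind the first half of~(c) are theirs; what~(a) adds to the latter is that the critical point at zero is the mode for the St member too.
Part~(a) also has a computational use: $\delta_h$ can be found by bisection on the sign of $f_h'$, since there is no secondary peak.

Nondegeneracy of the mode turns~(d) into a quantitative statement.

\begin{proposition}[Stationary series]\label{prop:rate}
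Assume (K). As $h\to\infty$:
\begin{enumerate}
 \item[(a)] if $\E|\epsilon_0|^\zeta<\infty$ and $\sum_j|\psi_j|^\zeta<\infty$ for some $\zeta\in(0,1]$, then $\delta_\infty-\delta_h=O\big(\sum_{j\ge h}|\psi_j|^\zeta\big)$;
 \item[(b)] if $\E(\epsilon_0^2)<\infty$ and $\sum_j|\psi_j|<\infty$, then
 \begin{equation}\label{eq:rate}
  \delta_\infty-\delta_h=m\sum_{j\ge h}\psi_j+O\Big(\sum_{j\ge h}\psi_j^2\Big).
 \end{equation}
\end{enumerate}
\end{proposition}

The weights of the differenced series decay geometrically, so by~(a) the correction converges geometrically for all three members, however small $\nu$ is.
For a first-order autoregression with coefficient $\phi$, \eqref{eq:rate} becomes $\delta_\infty-\delta_h=m\phi^h/(1-\phi)+O(\phi^{2h})$.

For integrated series the weights do not decay, and the correction takes a different form.
With equal weights, expansion~\eqref{eq:haldane} below is due to \citet{Haldane1942} and \citet{Hall1980}. We extend it by the standard Edgeworth argument, using Proposition~\ref{prop:delta}(a) to identify the mode.

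\begin{proposition}[Integrated series]\label{prop:integrated}
Assume (K) and $\E|\epsilon_0|^3<\infty$, and let $\bar\psi_h=\max_{j<h}|\psi_j|$.
\begin{enumerate}
 \item[(a)] If $\bar\psi_h^2/\sum_{j<h}\psi_j^2\to0$, then
 \begin{equation}\label{eq:haldane}
  \delta_h=m\sum_{j<h}\psi_j-\frac{\kappa_3}{2\kappa_2}\,\frac{\sum_{j<h}\psi_j^3}{\sum_{j<h}\psi_j^2}+o(\bar\psi_h).
 \end{equation}
 \item[(b)] The condition in~(a) holds for the weights~\eqref{eq:integrated} whenever $d+D\ge1$. If in addition $\gamma\ne1$, then
 \[
  \frac{f_h(0)}{f_h(\delta_h)}\to0,\qquad \frac{f_h(\E S_h)}{f_h(\delta_h)}\to1 .
 \]
\end{enumerate}
\end{proposition}

The ratios in~(b) are the relative densities by which \citet{Galarza2026} score the recursive forecast and the conditional mean.
For an integrated series, any asymmetry therefore drives the score of the uncorrected recursion to zero.
As an illustration, the airline model has $\psi_j=cj+O(1)$ with $c=(1+\theta_1)(1+\Theta_1)/s$, so that for $\gamma\neq1$
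\[
 \delta_h\sim\frac{mc}{2}\,h^2,\qquad \E S_h-\delta_h=\frac{3c\,\kappa_3}{8\kappa_2}\,h+o(h),
\]
while the standard deviation of the forecast error is of order $h^{3/2}$.

\section{Conclusion}\label{sec:conclusion}

We have shown that independent variables with convex laws always have a unimodal sum, and that $-1$ is the exact concavity exponent for this property.
In the Modal SARIMA model, the marginal modal forecast is thus uniquely defined for all three members of the SKD family and at every horizon.
Its correction converges geometrically for stationary series and, under a third moment, follows~\eqref{eq:haldane} for integrated ones.

Two questions are left open.
For a fixed number $h$ of terms, Propositions~\ref{prop:main} and~\ref{prop:sharp} place the critical exponent between $-h/(h-1)$ and $-1$, but do not determine it.
We have also treated the parameters as known; the inequality $f_h''(\delta_h)<0$ is a natural starting point for inference on the estimated correction.

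\appendix
\renewcommand{\theequation}{A.\arabic{equation}}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\setcounter{equation}{0}
\section{Proofs}\label{app:proofs}

Call a law a \emph{needle} if it is a point mass, or if it has density $1/\ell$ on a compact interval, where $\ell$ is affine and positive on that interval.
The proof of Proposition~\ref{prop:main}(a) relies on three published results.
\begin{enumerate}
 \item[(F1)] A weak limit of unimodal laws is unimodal \citep[Chapter~1]{DJ1988}.
 \item[(F2)] The convolution of a unimodal law with a normal law is unimodal \citep{Ibragimov1956}.
 \item[(F3)] Let $u$ be continuous on a compact interval $I$, and let $\mathcal P(u)$ be the set of convex laws $\mu$ on $I$ with $\int u\,d\mu\ge0$. Every extreme point of the weakly closed convex hull of $\mathcal P(u)$ is a needle \citep{FG2004}. This is the case $\alpha=-\infty$ of the theorem as restated in \citet[Theorem~3.1]{BM2014}. There $\ell$ is only required to be nonnegative, but integrability of $1/\ell$ forces it to be positive.
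\end{enumerate}
We also use two elementary remarks.
A continuously differentiable density $F$ on $\R$ fails to be unimodal exactly when $F'(x_0)<0<F'(x_1)$ for some $x_0<x_1$.
If a twice continuously differentiable function on an interval has a negative second derivative at each critical point, then it has no interior local minimum, and hence at most one critical point.

Let $\mathcal E$ be the family of densities on $[0,\infty)$ proportional to
\begin{equation}\label{eq:family}
 \frac{\exp\{-\lambda y-(y/L)^k\}}{1+cy},\qquad c\ge0,\quad \lambda\ge0,\quad L>0,\quad k\in\{1,2,\ldots\}.
\end{equation}
Its members are smooth approximations to needles, with an additional exponential tilt.

\begin{lemma}\label{lem:one}
Let $F$ be the convolution of $e_1,\ldots,e_n\in\mathcal E$. There is $M\ge0$ such that $F'>0$ on $(0,M)$ and $F'<0$ on $(M,\infty)$, and $M>0$ if $n\ge2$.
\end{lemma}

\begin{proof}
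Each $e_i$ is positive and smooth on $[0,\infty)$. In terms of its own parameters,
\[
 v_i(y)=-\frac{y\,e_i'(y)}{e_i(y)}=\frac{cy}{1+cy}+\lambda y+k\,(y/L)^k ,
\]
which increases strictly from $v_i(0)=0$. This proves the case $n=1$, with $M=0$.

Let $n\ge2$ and argue by induction. Write $F_i$ for the convolution with $e_i$ omitted, and $M_i$ for its mode.
We have
\[
 F(x)=x^{n-1}\int\prod_{i=1}^n e_i(xu_i)\,du_1\cdots du_{n-1},
\]
where the integral extends over $u_i\ge0$ with $u_1+\cdots+u_n=1$.
Hence $F$ is smooth on $[0,\infty)$ and positive on $(0,\infty)$, with $F(0)=0$.
Differentiation under the integral gives $xF'=(n-1)F-\sum_i(v_ie_i)*F_i$, and a second differentiation gives
\begin{equation}\label{eq:euler}
 xF''(x)=(n-2)F'(x)-\sum_{i=1}^n\{(v_ie_i)*F_i\}'(x).
\end{equation}

Fix $x>0$ with $F'(x)=0$. For any continuous $w$ on $[0,\infty)$,
\[
 (w*F_i)'(x)=w(x)F_i(0)+\int_0^xw(y)F_i'(x-y)\,dy=\int w\,d\Lambda_i ,
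\]
where the last equality defines a signed measure $\Lambda_i$ on $[0,x]$.
Put $y_i=\max(x-M_i,0)$.
By the induction hypothesis, $\Lambda_i$ is nonpositive on $[0,y_i)$ and nonnegative on $[y_i,x]$, and the density of its absolutely continuous part is nonzero almost everywhere.
Since $\int e_i\,d\Lambda_i=F'(x)=0$ and $v_i$ is strictly increasing,
\[
 \{(v_ie_i)*F_i\}'(x)=\int\{v_i(y)-v_i(y_i)\}\,e_i(y)\,\Lambda_i(dy)>0 .
\]
By~\eqref{eq:euler}, $F''(x)<0$. Thus $F$ has at most one critical point in $(0,\infty)$.
As $F$ is positive and integrable with $F(0)=0$, its derivative takes both signs, and the claim follows.
\end{proof}

The next lemma adapts the argument of \citet{Yamazato1978} for joining two one-sided laws.

\begin{lemma}\label{lem:two}
Let $Y$ and $Z$ be independent, with densities $F$ and $G$ that are each a convolution of at least three members of $\mathcal E$. Then $Y-Z$ is unimodal.
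\end{lemma}

\begin{proof}
Write $F=e*F_0$ with $e\in\mathcal E$. The density $F_0$ is bounded and continuous on $\R$, so $F'=e(0)F_0+e'*F_0$ is bounded, continuous and integrable on $\R$. The same is true of $G'$.
The density $J(x)=\int F(x+y)G(y)\,dy$ of $Y-Z$ therefore has the continuous derivatives
\[
 J'(x)=-\int F(x+y)G'(y)\,dy,\qquad J''(x)=-\int F'(x+y)G'(y)\,dy .
\]
It suffices to show that $J'(x)=0$ implies $J''(x)<0$.

Let $M_F$ and $M_G$ be the modes from Lemma~\ref{lem:one}.
Interchanging $Y$ and $Z$ replaces $x$ by $-x$, so we may assume that $z=x+M_G\le M_F$.
If $z\le0$, then $F(x+y)=0$ for $y\le M_G$, which gives $J'(x)>0$.
Hence $0<z\le M_F$, and $\lambda=F'(z)/F(z)\ge0$.

The function $\exp(-\lambda y)F(y)$ is proportional to the convolution of the tilted factors, which again belong to $\mathcal E$, and its derivative vanishes at $z$.
By Lemma~\ref{lem:one}, $F'-\lambda F$ is nonnegative on $(-\infty,z]$ and negative on $(z,\infty)$.
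Thus $(F'-\lambda F)(x+y)$ and $G'(y)$ are both nonnegative for $y\le M_G$ and both negative for $y>M_G$. Using $J'(x)=0$, we obtain
\[
 -J''(x)=\int(F'-\lambda F)(x+y)\,G'(y)\,dy>0 . \qedhere
\]
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:main}]
For~(a), the weights can be absorbed into the terms, so we must show that a convolution $\mu_1*\cdots*\mu_n$ of convex laws is unimodal.

\emph{Step 1: needles.}
A needle is the law of $z+Y$ or $z-Y$, where $z$ is a constant and $Y$ either is zero or has density proportional to $1/(1+cy)$ on $[0,L]$, with $c\ge0$.
In both cases the law of $Y$ is a weak limit of members of $\mathcal E$. In~\eqref{eq:family}, take $c=\lambda=0$, $k=1$ and $L\to0$ in the first case, and $\lambda=0$ and $k\to\infty$ in the second.
Given a sum of independent needles, group its terms by sign and add three zero terms to each group.
Up to a translation, the sum is then a limit in distribution of differences covered by Lemma~\ref{lem:two}, and it is unimodal by (F1).

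\emph{Step 2: localization.}
Let $\mu$ be convex, and let $u$ and $v$ be bounded continuous functions with $\int u\,d\mu>0$ and $\int v\,d\mu>0$. We claim that some needle satisfies the same two inequalities.
After conditioning on a large compact interval $I$, we may assume that $\mu$ is supported in $I$.
Put $u_0=u-\int u\,d\mu$, so that $\mu\in\mathcal P(u_0)$.
The closed convex hull of $\mathcal P(u_0)$ is weakly compact, so the continuous linear functional $\pi\mapsto\int v\,d\pi$ attains its maximum over this hull at an extreme point $\pi$.
By (F3), $\pi$ is a needle. It satisfies $\int u\,d\pi\ge\int u\,d\mu>0$ and $\int v\,d\pi\ge\int v\,d\mu>0$.

\emph{Step 3: the general case.}
Suppose that $\mu=\mu_1*\cdots*\mu_n$ is not unimodal.
By (F1), there is a centred normal density $\varphi$, of small variance, such that $\mu*\varphi$ is not unimodal either.
Choose $x_0<x_1$ with $(\mu*\varphi)'(x_0)<0<(\mu*\varphi)'(x_1)$.
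With $u(y)=-\varphi'(x_0-y)$ and $v(y)=\varphi'(x_1-y)$, this says that
\begin{equation}\label{eq:two}
 \int u\,d(\mu_1*\cdots*\mu_n)>0,\qquad \int v\,d(\mu_1*\cdots*\mu_n)>0 .
\end{equation}
When all factors except $\mu_i$ are held fixed, both expressions are integrals of bounded continuous functions against $\mu_i$.
By Step~2, we can therefore replace $\mu_1,\ldots,\mu_n$ in turn by needles $\pi_1,\ldots,\pi_n$ while preserving~\eqref{eq:two}.
The density $\pi_1*\cdots*\pi_n*\varphi$ then has a negative derivative at $x_0$ and a positive one at $x_1$.
But it is unimodal by Step~1 and (F2). This contradiction proves~(a).

For~(b), let $\mathcal C$ be the weak closure of the set of finite convolutions of convex laws.
It is closed under convolution and affine maps, and its members are unimodal by~(a) and (F1).
It remains to see that $\mathcal C$ contains every self-decomposable law.
Such a law is infinitely divisible with L\'evy density $k(y)/|y|$, where $k$ is nondecreasing on $(-\infty,0)$ and nonincreasing on $(0,\infty)$ \citep[Corollary~15.11]{Sato1999}.
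Approximating $k$ from below by step functions exhibits it as a weak limit of finite convolutions of a possibly degenerate normal law and of laws with characteristic function
\begin{equation}\label{eq:dickman}
 \exp\Big\{\lambda\int_0^L(e^{\pm ity}-1)\,\frac{dy}{y}\Big\},\qquad \lambda,L>0 .
\end{equation}
The needle with density $\lambda/(Ny)$ on $[Le^{-N/\lambda},L]$ has characteristic function
\[
 1+\frac{\lambda}{N}\int_{Le^{-N/\lambda}}^L(e^{ity}-1)\,\frac{dy}{y},
\]
whose $N$-th power tends to~\eqref{eq:dickman} with the plus sign. Reflection gives the other sign.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
Put $\omega=1+1/\tau$, so that $1/h<\omega<1$.
Let $\mu$ be the law proportional to the sum of a unit mass at zero and the measure $y^{\omega-1}dy$ on $(0,L]$.
Then $\mu^{*h}$ has an atom at zero, and on $(0,L)$ it has a density proportional to
\[
 \sum_{k=1}^h\binom hk\frac{\Gamma(\omega)^k}{\Gamma(k\omega)}\,x^{k\omega-1}.
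\]
This function does not depend on $L$, and it tends to infinity with $x$ because $h\omega>1$.
Fix $L$ so large that it fails to be nonincreasing on $(0,L)$.
A unimodal law can have an atom only at its mode, so $\mu^{*h}$ is not unimodal.

For $0<\eta<L$, let $g_\eta$ be the density on $[-L,L]$ proportional to $W_\eta^{1/\tau}$, where
\[
 W_\eta(y)=\eta^{-\tau}(1+|y|)+\max(|y|-\eta,0).
\]
The function $W_\eta$ is positive, even, convex and strictly increasing in $|y|$. Hence $g_\eta$ is a bounded $\tau$-concave kernel with a unique maximum.
As $\eta\to0$,
\[
 \int_0^\eta W_\eta^{1/\tau}\,dy=\frac1\eta\int_0^\eta(1+y)^{1/\tau}\,dy\to1,
\]
while for $u>0$ the value $W_\eta(\eta+u)^{1/\tau}$ is bounded by $u^{\omega-1}$ and converges to it.
By dominated convergence, if $X_\eta$ has density $g_\eta$, the law of $|X_\eta|$ tends to $\mu$.
By (F1), we can fix $\eta$ such that the sum of $h$ independent copies of $|X_\eta|$ is not unimodal.

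Finally, let $\epsilon\sim\mathrm{SKD}(0,\sigma,\gamma;g_\eta)$.
The law of $\epsilon/\sigma_+$ is a mixture of those of $|X_\eta|$ and $-|X_\eta|/\gamma^2$, with weight $\gamma^2/(1+\gamma^2)$ on the first, so it tends to the law of $|X_\eta|$ as $\gamma\to\infty$.
Another application of (F1) proves the first assertion.
The second follows from it and from Proposition~\ref{prop:main}, since any $\tau<-1$ is below $-h/(h-1)$ for large $h$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:delta}]
Under (K), $1/f$ is convex on $\R$ with a positive second derivative away from zero, and $g'<0$ on $(0,\infty)$.
Moreover, $f$ is Lipschitz and $f'$ is integrable and of bounded variation. Two integrations by parts give
\begin{equation}\label{eq:decay}
 |\E\exp(it\epsilon_0)|\le C\,(1+t^2)^{-1}.
\end{equation}

For~(a), if $\psi_j=0$ for all $1\le j<h$, then $f_h=f$ and $\delta_h=0$.
Otherwise $f_h=f*r$, where the density $r$ of $S_h-\epsilon_0$ is bounded, continuous and everywhere positive, because it has a rescaled copy of $f$ as a convolution factor.
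By~\eqref{eq:decay}, the characteristic function of $S_h$ is $O(t^{-4})$, so $f_h$ is twice continuously differentiable.

Suppose that $f_h'(x)=0$ and $f_h''(x)\ge0$ for some $x$, and put $u(y)=r(x-y)$.
For smooth $\xi$ with compact support in $\R\setminus\{0\}$, define
\[
 A_1(\xi)=(\xi*r)'(x)=\int\xi'u,\qquad A_2(\xi)=(\xi*r)''(x)=\int\xi''u .
\]
If $A_2$ vanished on the kernel of $A_1$, we would have $A_2=\lambda A_1$ for a real $\lambda$. Then $u''+\lambda u'=0$ on each open half-line in the sense of distributions.
On each half-line $u$ would thus have the form $c_1+c_2e^{-\lambda y}$, or be affine if $\lambda=0$.
Since $u$ is positive and integrable, the right half-line would force $\lambda>0$ and the left one $\lambda<0$.
Hence there is $\xi$ with $A_1(\xi)=0$ and $A_2(\xi)>0$.

For small $\eta>0$, the function $f+\eta\xi$ is positive. Its reciprocal has a positive second derivative away from zero and agrees with $1/f$ near zero, and is therefore convex.
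By Proposition~\ref{prop:main}, with part~(b) when $h=\infty$, the function $(f+\eta\xi)*r$ is proportional to a unimodal density.
Yet at $x$ its first derivative is zero and its second derivative is positive, which is impossible.
So $f_h''<0$ at every critical point. The derivative of a density takes both signs, and hence there is exactly one critical point. This proves~(a).

Part~(b) holds because $f_1=f$, and because the unique mode of a symmetric density is zero.

For~(c), the case $\psi_1=0$ is trivial. Otherwise, by~(a), $\delta_2$ has the sign of
\[
 f_2'(0)=\int f'(-\psi_1y)\,f(y)\,dy .
\]
Put $k=|\psi_1|$ and $c_0=2/(\sigma_-+\sigma_+)$, and split the integral at zero.
If $\psi_1<0$, the two halves equal $\pm c_0^2\int_0^\infty g'(ku)g(u)\,du$ and cancel, as \citet{Galarza2026} observed.
If $\psi_1>0$, the substitutions $u=ky/\sigma_-$ for $y>0$ and $u=-ky/\sigma_+$ for $y<0$, together with $\sigma_+/\sigma_-=\gamma^2$, give
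\[
 f_2'(0)=\frac{c_0^2}{k}\int_0^\infty|g'(u)|\,\Big\{g\Big(\frac{u}{k\gamma^2}\Big)-g\Big(\frac{\gamma^2u}{k}\Big)\Big\}\,du .
\]
This has the sign of $\gamma-1$, because $g$ is strictly decreasing on $(0,\infty)$.

For~(d), we may assume that infinitely many weights are nonzero, since otherwise $\delta_h$ is eventually equal to $\delta_\infty$.
For large $h$, the characteristic functions of $S_h$ are then bounded by a fixed multiple of $(1+t^2)^{-3}$, and they converge to that of $S_\infty$.
By Fourier inversion, the first three derivatives of $f_h$ are bounded uniformly in large $h$ and converge uniformly to those of $f_\infty$.
Given $\eta>0$, part~(a) yields $f_\infty'(\delta_\infty-\eta)>0>f_\infty'(\delta_\infty+\eta)$.
The same inequalities hold for $f_h'$ when $h$ is large, so that $|\delta_h-\delta_\infty|<\eta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:rate}]
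Under either hypothesis $S_\infty$ converges almost surely, and we may again assume that infinitely many weights are nonzero.
Since $f_\infty''(\delta_\infty)<0$, there is $c>0$ such that
\begin{equation}\label{eq:slope}
 |f_\infty'(x)|\ge c\,|x-\delta_\infty|\quad\text{for all $x$ near }\delta_\infty .
\end{equation}
The remainder $Z_h=S_\infty-S_h$ is independent of $S_h$, so $f_\infty'(x)=\E f_h'(x-Z_h)$ for large $h$.
We combine this with $f_h'(\delta_h)=0$ and the uniform bounds on the derivatives of $f_h$ from the preceding proof.

For~(a),
\[
 |f_\infty'(\delta_h)|\le C\,\E\min(1,|Z_h|)\le C\,\E|Z_h|^\zeta\le C\,\E|\epsilon_0|^\zeta\sum_{j\ge h}|\psi_j|^\zeta .
\]
For~(b), expand $f_h'$ about $\delta_h$. The linear term has mean zero, so that
\[
 |f_\infty'(\delta_h+\E Z_h)|=\big|\E f_h'\{\delta_h-(Z_h-\E Z_h)\}\big|\le\tfrac12\sup|f_h'''|\;\kappa_2\sum_{j\ge h}\psi_j^2 .
\]
Here $\E Z_h=m\sum_{j\ge h}\psi_j\to0$. As $\delta_h\to\delta_\infty$, both claims follow from~\eqref{eq:slope}.
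\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:integrated}]
For~(a), let all sums and products run over indices smaller than $h$, and put
\[
 a_j=\frac{\psi_j}{(\sum_k\psi_k^2)^{1/2}},\qquad a=\max_j|a_j|,\qquad
 V_h=\Big(\kappa_2\sum_j\psi_j^2\Big)^{1/2},\qquad K=\frac{\kappa_3}{\kappa_2^{3/2}}\sum_ja_j^3 .
\]
Then $\sum_ja_j^2=1$, $a\to0$, $\sum_j|a_j|^3\le a$ and $K=O(a)$.
Let $\chi$ be the characteristic function of $(\epsilon_0-m)/\sqrt{\kappa_2}$.
The variable $(S_h-\E S_h)/V_h$ has characteristic function $\chi_h(t)=\prod_j\chi(a_jt)$; denote its density by $\tilde f_h$.

We have $|\chi(t)|=1-t^2/2+o(t^2)$ near zero, $|\chi(t)|<1$ for $t\ne0$, and $\chi(t)=O(t^{-2})$ by~\eqref{eq:decay}.
Hence there is $c>0$ such that $|\chi(t)|$ and $e^{-t^2/2}$ are both at most $(1+ct^2)^{-1}$ for all $t$.
When $a^2\le1/8$, the concavity of the logarithm and Bernoulli's inequality give, for every $j$,
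\[
 \prod_{k\ne j}(1+ca_k^2t^2)\ge(1+ca^2t^2)^{1/(2a^2)}\ge(1+ct^2/8)^4 .
\]
Since $|\chi(t)-e^{-t^2/2}|\le C|t|^3$, replacing the factors of $\chi_h$ one at a time by normal ones yields
\[
 |\chi_h(t)-e^{-t^2/2}|\le Ca\,|t|^3(1+ct^2/8)^{-4}.
\]
For each fixed $t$, the third-order expansion of $\log\chi$ at zero gives $\chi_h(t)=e^{-t^2/2}\{1+K(it)^3/6\}+o(a)$.
Dividing by $a$ and applying dominated convergence, we find that
\[
 \int(1+|t|)\,\big|\chi_h(t)-e^{-t^2/2}\{1+K(it)^3/6\}\big|\,dt=o(a).
\]
With $\varphi$ the standard normal density, Fourier inversion now gives, uniformly in $x$,
\begin{equation}\label{eq:edgeworth}
 \tilde f_h(x)=\varphi(x)+O(a),\qquad
 \tilde f_h'(x)=-\varphi(x)\Big\{x+\frac K6\,(x^4-6x^2+3)\Big\}+o(a).
\end{equation}
For fixed $\eta>0$ it follows that $\tilde f_h'(-K/2\pm\eta a)=\mp\varphi(0)\,\eta a+o(a)$.
By Proposition~\ref{prop:delta}(a), the mode of $\tilde f_h$ is therefore $-K/2+o(a)$.
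Thus $\delta_h=\E S_h-V_hK/2+o(aV_h)$, which is~\eqref{eq:haldane} because $aV_h=\sqrt{\kappa_2}\,\bar\psi_h$.

For~(b), put $n=d+D\ge1$.
The rational function~\eqref{eq:integrated} has no pole in the open unit disc. It has a pole of order exactly $n$ at $z=1$, and its other poles on the unit circle have order at most $n$.
Partial fractions for $\psi(z)$ and for $\psi(z)/(1-z)$ give
\[
 \bar\psi_h=O(h^{n-1}),\qquad \sum_{j<h}\psi_j\sim\frac{\beta(1)}{\alpha(1)\,s^D\,n!}\,h^n .
\]
By the Cauchy--Schwarz inequality, $\sum_{j<h}\psi_j^2\ge h^{-1}(\sum_{j<h}\psi_j)^2$, so that $\bar\psi_h^2/\sum_{j<h}\psi_j^2=O(1/h)$.
Moreover, $V_h=O(h^{n-1/2})$, and hence $|\E S_h|/V_h\to\infty$ when $m\ne0$.
The two ratios equal $\tilde f_h(-\E S_h/V_h)/\max\tilde f_h$ and $\tilde f_h(0)/\max\tilde f_h$, and their limits follow from the first relation in~\eqref{eq:edgeworth}.
\end{proof}

\end{document}
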